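\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\DI}{\phi_{DI}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fairness Without Error Bars:\\ How certain can a blind rule be of exact parity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Disparate Impact (DI) of a trained classifier is random, and recent work surrounds it with a confidence interval. When a decision may not depend on the person's own sensitive attribute, known guarantees leave a tolerance of at least the inverse square root of the sample size. We show that this tolerance can be removed for the decisions made in a cohort, and we determine the best confidence at which this can be done. Call a rule blind if, for every input and every random seed, changing a person's group never changes that person's decision. Take any classifier, and any cohort of $N$ people in which every group has a non-negligible share of acceptances and rejections. If the classifier has DI $\phi$ on this cohort, our polynomial-time blind rule accepts all groups at exactly the same rate, up to rounding, with probability at least $1/(1+\phi)-o(1)$. It uses no distributional assumption and no feature that predicts the group. A conservation law for DI shows that the construction is sharp. With uninformative features, the best confidence of a rule that keeps almost all of the classifier's decisions is $1-(\chi+o(1))/\sqrt N$, for an explicit $\chi$. Confidence $1-\delta$ costs a total utility of order $1/\delta$, which does not grow with $N$, and we find the exact constant. With informative features, parity up to a bounded number of people can be enforced with probability one.
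\end{abstract}

\section{Introduction}
A fair decision procedure is commonly asked to do two things. It should avoid disparate treatment, so that nobody's outcome depends on their own sensitive attribute. It should also avoid Disparate Impact (DI), so that groups are accepted at the same rate. Zafar et al.\ \cite{zafar} pursue both goals by using the attribute in training and withholding it from the classifier. Roy and Mohapatra \cite{roy} point out that the DI of such a classifier is a random variable, and give an online bootstrap Confidence Interval (CI) for it.

In their motivating experiment the DI on the test data has mean $0.025$, while its $97.5\%$ quantile is $0.042$. Better training alone cannot remove such a spread. Even a classifier that is perfectly fair in the population shows a DI of order $N^{-1/2}$ on a random cohort of $N$ people. A decision maker who sees the attributes repairs this by overturning a few decisions in each group. A blind one seems unable to do so, since it does not know whose decision to overturn. This suggests the following question.
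\begin{quote}
\textit{If no decision may depend on the person's own attribute, how certain can we be that the decisions are exactly fair, and what does that certainty cost?}
\end{quote}
We find that the confidence is, to first order, one minus the DI of the model. Thus a model with mean DI $0.025$ can be post-processed blindly so that a large cohort is treated with exact parity at least about $97.5\%$ of the time. The $95\%$ interval for the realized DI then shrinks to zero, up to rounding.

\textbf{Problem Setup} A cohort of $N$ applicants is decided at once. The model is a black box, and may be a linear classifier or a neural network. There are $K$ groups, which may be the intersections of several sensitive features. As in \cite{zafar,roy}, a person's decision may depend on the attributes of other people. The difference is that here those people are the rest of the cohort. We study the disparity of the decisions actually made, whereas the theory in \cite{roy} concerns the population disparity of a fixed classifier.

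\textbf{Our Contributions} The main tool is a random checksum of the cohort's attributes, in the spirit of hat-guessing games. It lets a blind rule make group-specific corrections, and gathers all of its mistakes into one rare event. We then show that this is essentially the best that can be done without proxies for the attribute.

\textbf{The main results are the following.}
\begin{enumerate}[label=(\alph*)]
\item A model with DI $\phi$ can be converted into a blind rule that has exact parity except with probability $\phi/(1+\phi)+o(1)$. The guarantee holds cohort by cohort (Theorem~\ref{th:main}).
\item Blind rules conserve expected DI, unless they use proxies or overturn a constant fraction of the decisions (Theorem~\ref{th:cons}). This identifies the optimal confidence, including its constant (Corollary~\ref{cor:opt}).
\item With uninformative features, the product of the failure probability and the least total utility loss converges to an explicit constant (Theorem~\ref{th:price}).
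\item With proxies, the failure probability can be made zero. For a model that is fair in the population, $O(\sqrt N)$ overturned decisions suffice, and this order is optimal (Theorem~\ref{th:sure} and Section~\ref{sec:results}).
\end{enumerate}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} contains the checksum rule and its optimality. Section~\ref{sec:sure} treats parity with probability one. Section~\ref{sec:results} works out two examples and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:rel}
\textbf{Uncertainty in fairness:} The work \cite{roy} extends the online bootstrap of \cite{fang} to fairness-constrained linear classifiers, and \cite{shi} accounts for estimating a multi-group penalty from the same stream. Finite-sample guarantees of the form $P(\text{unfairness}\le\alpha)\ge1-\delta$ are given in \cite{fairee} when the attribute is available. The closest result for blind classifiers is that of Hou and Zhang \cite{hou}, whose method needs $\alpha$ of order at least $\sqrt{\log(1/\delta)/n}$ with $n$ samples. In a hiring model, \cite{zhu} shows that a policy which is perfectly fair in finite samples must ignore the features. These works concern population notions of fairness. To our knowledge, the probability with which a blind rule can reach exact parity in the realized cohort has not been determined before.

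\textbf{Blindness and proxies:} Blind policies reduce population disparity by exploiting features that are correlated with the attribute \cite{chan,fryer,lipton}. Theorem~\ref{th:cons} is a finite-cohort form of this principle that remains accurate below the scale $N^{-1/2}$. Our notion of blindness is the impartiality requirement of peer selection \cite{afpt,holzman}, applied to a self-reported group.

\textbf{Hat guessing:} The idea of concentrating everybody's errors on a sparse code comes from Ebert's hat game \cite{ebert,lenstra}. The version with many required correct guesses is studied in \cite{ma}. Our handling of many groups through binary indicators follows an idea of \cite{alon}. A modular checksum is used to concentrate failures of conformal prediction in \cite{bian}. Rounding a rule that ignores one's own input by a flow argument is due to \cite{aggarwal}, and our rounding step uses the method of Beck and Fiala \cite{beck}. The new ingredients are a family of checksums whose densities adapt to the cohort, the matching lower bounds, and the construction of Section~\ref{sec:sure}.

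\section{Notations and Problem}\label{sec:not}
Fix $K\ge2$ and let $[K]=\{1,\dots,K\}$. Applicant $i\in[N]$ has features $x_i$ and attribute $z_i\in\{0,1,\dots,K\}$. The value $0$ marks a person who is counted in no group. We call $z=(z_1,\dots,z_N)$ the \emph{profile}. The profile with $z_i$ replaced by $k$ is $z^{i\to k}$, and these $K+1$ profiles form the \emph{line} of $i$ through $z$. The model's decisions are $h_i=h(x_i)\in\{0,1\}$. If the model was trained on separate data, we condition on it.

Let $N_k$ be the size of group $k$. For $d\in\{0,1\}^N$, let $r_k(d)=N_k^{-1}\sum_{z_i=k}d_i$, with $r_k(d)=0$ if $N_k=0$.

\begin{definition}[Disparate Impact and parity]
The DI of $d$ is
\[
\DI(d)=\max_{k\in[K]}r_k(d)-\min_{k\in[K]}r_k(d).
\]
The decisions have parity within $\kappa$ if, for some $\rho\in[0,1]$,
\[
\Big|\sum_{z_i=k}d_i-\rho N_k\Big|<\kappa\qquad\text{for all }k\in[K].
\]
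Parity within $1$ is called exact parity.
\end{definition}

\begin{definition}[Blind rule]
A rule is a measurable map from the features, the profile and an independent random seed to $d\in\{0,1\}^N$. It is blind if, for all features, all seeds and all $i$, the decision $d_i$ is constant on every line of $i$.
\end{definition}

A blind rule passes every test that flips one person's attribute and looks at that person's outcome. If attributes are self-reported, no applicant can gain by misreporting, even with knowledge of the seed.

\section{Optimal Certainty of Blind Fair Classification}\label{sec:main}
\subsection{Disparate Impact}
We allow the user to restrict all changes to a \emph{pool} $\pool\subseteq[N]$ of size $M\ge2$, chosen from the features. Natural choices are the whole cohort and the borderline applicants. The pool has $2K$ \emph{cells} $\{i\in\pool:z_i=k,\ h_i=y\}$, for $k\in[K]$ and $y\in\{0,1\}$. A profile is \emph{$c$-balanced} if every group has at least $cN$ members and every cell has at least $cM$.

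Write $r_k=r_k(h)$. Let $a_k$ be the fraction of group $k$ that is in the pool and accepted by $h$, and $b_k$ the fraction that is in the pool and rejected. Define
\begin{equation}\label{eq:t}
t=\max_{k,l\in[K]}\frac{r_k-r_l}{a_k+b_l},\qquad
\epsilon=\sqrt{\Big(t+\frac{\log M}{M}\Big)\frac{\log M}{M}}.
\end{equation}
If the pool is the whole cohort, then $a_k=r_k$ and $b_l=1-r_l$, so
\[
t=\frac{\DI(h)}{1+\DI(h)}\le\frac12 .
\]

The algorithm first computes a \emph{plan}. Put $\Lambda=-\log(1-t)$ and $\rho=\max_k(r_k-ta_k)$. Let $A_k\in[0,\Lambda]$ be the unique solution of
\begin{equation}\label{eq:plan}
F_k(A_k)=\rho,\qquad F_k(A)=r_k-a_k(1-e^{-A})+b_k(1-e^{A-\Lambda}).
\end{equation}
For each nonempty proper subset $T\subset[K]$, put
\[
\ell_T=\Big(\min_{k\in T}A_k-\max_{k\in[K]\setminus T}A_k\Big)_+ .
\]
All of these quantities are functions of $z$. If a cell is empty or $t\ge1$, the algorithm uses $t=\rho=\ell_T=0$ instead.

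A \emph{checksum} is a random function on $\{0,1\}^N$ of the form
\[
H(y)=-\log\Big(1-\operatorname{frac}\Big(\omega_0+\sum_{i=1}^N\omega_iy_i\Big)\Big),
\]
where the $\omega_i$ are independent and uniform on $[0,1)$. We write $y_T(z)=(\1\{z_i\in T\})_{i\in[N]}$.

\begin{algorithm}[ht]
\caption{Blind Checksum Repair}\label{alg:hash}
\textbf{Input:} decisions $h$, pool $\pool$, profile $z$, constant $C_1$.\\
\textbf{Seed:} independent checksums $H_T$ for $\emptyset\ne T\subsetneq[K]$, and $H'_k$ for $k\in[K]$.
\begin{enumerate}[nosep]
\item \emph{Coarse stage.} For $i\in\pool$, let $y_{T,i}$ be $y_T(z)$ with its $i$-th bit set to $1-h_i$. Overturn $h_i$ if $H_T(y_{T,i})<\ell_T(z^{i\to0})$ for some $T$. Call the resulting vector $d'(z)$.
\item Call a profile $\tilde z$ \emph{good} if $H'_k(y_{\{k\}}(\tilde z))\ge C_1\epsilon(\tilde z)$ for all $k$. Call $i$ \emph{pinned} at $\tilde z$ if no other profile on the line of $i$ through $\tilde z$ is good.
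\item \emph{Fine stage.} For good $\tilde z$, obtain $D(\tilde z)$ from $d'(\tilde z)$ by overturning as few pinned pool members as possible, lowest indices first, so that each group $k$ has $\lfloor\rho(\tilde z)N_k(\tilde z)\rfloor$ acceptances. If this is impossible, let $D(\tilde z)=d'(\tilde z)$.
\end{enumerate}
\textbf{Output:} $d_i=D_i(\tilde z)$ if the line of $i$ through $z$ contains exactly one good profile $\tilde z$, and $d_i=d'_i(z)$ otherwise.
\end{algorithm}

\begin{theorem}\label{th:main}
For every $K\ge2$ and $c>0$ there are constants $C_1,C$ with the following property. For any $h$ and any pool, Algorithm~\ref{alg:hash} is blind and changes no decision outside the pool. For every $c$-balanced profile with $t\le1/2$,
\[
P(d\text{ does not have exact parity})\le t+C\epsilon,
\qquad
\max_i P(d_i\ne h_i)\le t+C\epsilon .
\]
The probabilities are over the seed only.
\end{theorem}

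\textbf{Proof Outline:} Take two groups, with group 1 accepted too often. The checksum declares each profile forbidden with probability about $t$. For each accepted applicant we ask whether the profile would be forbidden if that applicant were in group 2, and reject if so. For each rejected applicant we ask the same about group 1, and accept if so. Neither question involves the applicant's actual group.

Suppose the true profile is not forbidden. Then only accepted members of group 1 and rejected members of group 2 can be overturned. Each of them is overturned independently with probability about $t$, which closes the gap in expectation. With more groups, we use one checksum for each level set of $(A_k)$, so that the failure probability is not multiplied by $K$. The fine stage removes the remaining binomial fluctuation with much sparser checksums.

\begin{remark}[On computation]
Equation \eqref{eq:plan} is quadratic in $e^{A_k}$, and the output needs $D$ at no more than $KN+1$ profiles. For fixed $K$, the algorithm therefore takes a polynomial number of real operations.
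\end{remark}

\subsection{A Conservation Law}
For the lower bounds we draw the cohort at random.

\begin{assumption}\label{as:iid}
The pairs $(X_i,Z_i)$ are i.i.d., with $Z_i\in[K]$ and $\nu_k=P(Z=k)>0$ for all $k$.
\end{assumption}

We measure the strength of the available proxies, and the fraction of overturned decisions, by
\[
\beta=\operatorname*{ess\,sup}_x\max_k\Big|\frac{P(Z=k\mid X=x)}{\nu_k}-1\Big|,
\qquad
\gamma=\frac1N\sum_{i=1}^NP(d_i\ne h_i).
\]

\begin{theorem}\label{th:cons}
Under Assumption~\ref{as:iid}, every blind rule satisfies
\[
\E\,\DI(d)\ge\E\,\DI(h)-2\beta\gamma-C\sqrt{\gamma/N}-C/N,
\]
where $C$ depends only on $(\nu_k)$. Consequently, if parity within $\kappa\ge1$ fails with probability $\delta$, then
\begin{equation}\label{eq:trade}
\delta+2\beta\gamma\ \ge\ \E\,\DI(h)-C\sqrt{\gamma/N}-C\kappa/N .
\end{equation}
\end{theorem}

Inequality \eqref{eq:trade} leaves two ways to remove the model's DI while keeping most of its decisions. One may accept a failure probability $\delta$, as Theorem~\ref{th:main} does, or use proxies, as Theorem~\ref{th:sure} will.

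Suppose now that $X$ and $Z$ are independent, so that $\beta=0$, and that $q=P(h(X)=1)\in(0,1)$. With independent standard normal $G_k$, define
\[
\chi=\sqrt{q(1-q)}\;\E\Big[\max_k\frac{G_k}{\sqrt{\nu_k}}-\min_k\frac{G_k}{\sqrt{\nu_k}}\Big].
\]

\begin{corollary}[Optimal confidence]\label{cor:opt}
Let Assumption~\ref{as:iid} hold with $X$ independent of $Z$, and let $N\to\infty$. Algorithm~\ref{alg:hash} with the full pool has $\gamma=O(N^{-1/2})$ and fails exact parity with probability $(\chi+o(1))/\sqrt N$. For each fixed $\kappa$, every sequence of blind rules with $\gamma\to0$ fails parity within $\kappa$ with probability at least $(\chi-o(1))/\sqrt N$.
\end{corollary}

\subsection{The Price of Confidence}
At lower confidence, the changes can be confined to borderline applicants. Let $v(x)$ be the utility of accepting an applicant with features $x$, and let $h=\1\{v>0\}$ be the best unconstrained classifier. The utility lost by a rule, summed over the whole cohort, is
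\[
L=\E\sum_{i=1}^N|v(X_i)|\,\1\{d_i\ne h_i\}.
\]
Let $L_N^*(\delta)$ be the infimum of $L$ over blind rules that have exact parity with probability at least $1-\delta$.

\begin{theorem}\label{th:price}
Let Assumption~\ref{as:iid} hold with $X$ independent of $Z$. Suppose $v(X)$ has a density that is continuous at $0$, with value $f_0>0$ there. If $\delta_N\to0$ and $\delta_N\sqrt N\to\infty$, then
\[
\delta_N\,L_N^*(\delta_N)\longrightarrow\frac{\chi^2}{4f_0}.
\]
\end{theorem}

Since $L_N^*$ is nonincreasing and $\delta_N$ may tend to zero arbitrarily slowly, $\limsup_N L^*_N(\delta)<\infty$ for each fixed $\delta>0$. At any fixed confidence, blind exact parity therefore has a bounded total cost.

\subsection{Disparate Mistreatment}
Suppose the cohort is labelled. Set $z_i=0$ for everyone with a positive label, and let $z_i$ be the group otherwise. Then $r_k$ is the false positive rate of group $k$. Theorem~\ref{th:main} gives exactly equal false positive rates, up to rounding, with probability at least $1-t-C\epsilon$. No decision depends on the person's own label or group. The rule does need the labels of the others, so this statement concerns leave-one-out evaluation on a labelled audit set and does not apply to live decisions.

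\section{Methodology: Parity with Probability One}\label{sec:sure}
By \eqref{eq:trade}, a rule with $\delta=0$ and small $\gamma$ needs features that say something about the group. In this section profiles lie in $[K]^N$, and $\be_k$ is the $k$-th basis vector of $\mathbb{R}^K$. We are given a number $s\in(0,1]$ and jointly measurable functions $g_\xi(x)\in[-1,1]$, indexed by unit vectors $\xi\in\mathbb{R}^K$.

\begin{assumption}\label{as:steer}
For every unit vector $\xi$, we have $\E[\xi_Z\,g_\xi(X)]\ge s$.
\end{assumption}

If the feature distributions of the $K$ groups are linearly independent, then $g_\xi(x)=\operatorname{sign}\E[\xi_Z\mid X=x]$ works for some $s>0$, by compactness of the sphere.

Fix a target rate $q\in(0,1)$, and put $\theta=\min(q,1-q)$ and $m=\lfloor N/(3K)\rfloor$. Split the cohort into three folds of nearly equal size, indexed by $j$ modulo $3$. In each fold choose $K$ disjoint blocks of $m$ people.

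\begin{algorithm}[ht]
\caption{Blind Determinantal Repair}\label{alg:det}
\textbf{Input:} $h$, $q$, $s$, $(g_\xi)$ and the cohort. If $\theta sm<2$, output $p_i=q$ for all $i$.
\begin{enumerate}[nosep]
\item \emph{In each fold $j$:} start from $V_j=0$ and visit its members in order. If $\norm{V_j}+1\le\theta sm$, set $\alpha_i=h_i-q$; otherwise set $\alpha_i=0$. Add $\alpha_i\be_{z_i}$ to $V_j$. At the end, put $u_j=\norm{V_j}/(\theta sm)$.
\item \emph{In block $k$ of fold $j$:} start from $Y_0=0$. For $n=0,1,\dots$, stop if $\norm{Y_n}+3>\theta s(m-n)$. Otherwise give the next member $i$ the value $\psi_i=g_\xi(x_i)$, where $\xi=-Y_n/\norm{Y_n}$ (or $\be_1$ if $Y_n=0$), and put $Y_{n+1}=Y_n+\psi_i\be_{z_i}-s\be_k$. Everyone not reached has $\psi_i=0$.
\item Let $B_j$ be the $K\times K$ matrix whose $k$-th column is the sum of $\psi_i\be_{z_i}/(sm)$ over block $k$ of fold $j$. Put $R_j=\det B_j$. Let $-w_{j,k}$ be the determinant of $B_j$ with column $k$ replaced by $V_{j-1}/(sm)$.
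\end{enumerate}
\textbf{Output:} for $i$ in fold $j$ and block $k$,
\[
p_i=q+(1-u_{j-1})R_{j+1}\alpha_i+(1-u_{j+1})w_{j,k}\psi_i .
\]
The last term is absent if $i$ is in no block.
\end{algorithm}

\begin{theorem}\label{th:sure}
For any $h,q,s$ and $(g_\xi)$, the following hold.
\begin{enumerate}
\item On every cohort, $p_i\in[0,1]$ does not depend on $z_i$, and $\sum_{z_i=k}p_i=qN_k$ for all $k$.
\item There is a blind rule with acceptance probabilities $p_i$ such that $|\sum_{z_i=k}d_i-qN_k|<K$ for every group, every cohort and every seed.
\item Under Assumptions~\ref{as:iid} and~\ref{as:steer}, this rule satisfies
\[
\gamma\le\frac{C}{s}\Big(\max_k|P(h(X)=1\mid Z=k)-q|+\frac1{\sqrt N}\Big),
\]
where $C$ depends only on $K$ and $q$.
\end{enumerate}
\end{theorem}

\textbf{Proof Outline:} The imbalance $V_j$ of one fold and the $K$ block imbalances of the next fold are $K+1$ vectors in $\mathbb{R}^K$. Cramer's rule gives a linear relation among them in which the coefficient of each vector depends only on the others. Scaling by these coefficients cancels the imbalance and preserves blindness. The stopping rules keep all probabilities in $[0,1]$. When the proxies work, $B_j$ is close to the identity and $u_j$ is close to zero.

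\begin{remark}[On computation]
For fixed $K$, the $p_i$ are computed in linear time, but the rounding in part 2 takes exponential time. If it is enough that each person's acceptance \emph{probability} be independent of their attribute, systematic sampling within each group gives exact parity in linear time. A wrong choice of $s$ or $g_\xi$ affects only part 3.
\end{remark}

\section{Results}\label{sec:results}
We evaluate the bounds on two synthetic populations, each with two equally likely groups and $q=1/2$. The numbers are leading terms of the formulas above; we report no simulations.

\subsection{Uninformative Features}
Here $\chi=\sqrt{2/\pi}\approx0.80$, so the optimal failure probability is about $0.80/\sqrt N$. If $v(X)$ is standard normal, then $\chi^2/(4f_0)\approx0.40$. The leading term for the cost of confidence $99\%$ is thus $40$ units of utility for the whole cohort, out of a total of about $0.40N$.

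\subsection{A Weak Proxy}
Let $X=(X',X'')$. The proxy $X''\in\{1,2\}$ equals $Z$ with probability $(1+\beta)/2$ in each group. The decision $h=X'$ is a fair coin independent of $(X'',Z)$. Then
\[
\E\big|\E[\xi_Z\mid X]\big|=\tfrac12\max\big(|\xi_1+\xi_2|,\ \beta|\xi_1-\xi_2|\big)\ge\beta/2,
\]
so Assumption~\ref{as:steer} holds with $s=\beta/2$. Theorem~\ref{th:sure} gives parity within $2$ with probability one, and overturns $O(\min(N,\sqrt N/\beta))$ decisions in expectation. Conversely, $\E\,\DI(h)\sim\chi/\sqrt N$, so \eqref{eq:trade} with $\delta=0$ forces $N\gamma\ge c\min(N,\sqrt N/\beta)$ for large $N$. The order is therefore optimal in both $N$ and $\beta$.

\section{Discussion and Future Work}\label{sec:disc}
The spread of the realized DI is not an unavoidable consequence of blindness. Without proxies, blindness protects its mean, but the whole of that mean can be moved onto a rare event. With proxies, the rare event can be removed too.

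The result has two readings. It gives a way to meet proportional quotas that no individual can exploit by misreporting their group. It is also a warning about audits. On its success event Algorithm~\ref{alg:hash} acts like an explicit quota, and by Theorem~\ref{th:cons} its failures must carry the removed disparity. Individual flip tests and a high-confidence fairness certificate reveal neither fact. A CI for unfairness should therefore be reported together with the expected unfairness.

Several questions remain. Our rules decide a whole cohort at once and offer no protection against coalitions. The constants in the lower-order terms are not optimized. We also do not know an efficient version of the rounding in Theorem~\ref{th:sure}.

\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{th:main}}
Write $y^{\oplus i}$ for $y$ with its $i$-th bit toggled.

\begin{lemma}\label{lm:hash}
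For a checksum $H$ and a fixed $y$, the variables $H(y),H(y^{\oplus1}),\dots,H(y^{\oplus N})$ are independent standard exponentials.
\end{lemma}
\begin{proof}
The variable $U=\operatorname{frac}(\omega_0+\sum_i\omega_iy_i)$ is uniform and independent of $(\omega_1,\dots,\omega_N)$. Toggling bit $i$ replaces it by $\operatorname{frac}(U\pm\omega_i)$. Given $U$, these $N$ variables are independent and uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: the plan.} Suppose all cells are nonempty and $t<1$. Taking $k=l$ in \eqref{eq:t} shows that $t\ge0$. Also by \eqref{eq:t}, $r_k-ta_k\le r_l+tb_l$ for all $k,l$, with equality for some pair $(k^*,l^*)$. Hence
\[
F_k(\Lambda)=r_k-ta_k\le\rho\le r_k+tb_k=F_k(0).
\]
Since $F_k$ is strictly decreasing, $A_k$ exists and is unique. Moreover, $A_{k^*}=\Lambda$ and $A_{l^*}=0$. The number $\ell_T$ is the length of the set of levels $\lambda\in[0,\Lambda)$ for which $\{k:A_k>\lambda\}=T$. Therefore
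\begin{equation}\label{eq:levels}
\sum_{T\ni k}\ell_T=A_k,\qquad\sum_{T\not\ni k}\ell_T=\Lambda-A_k,\qquad\sum_T\ell_T=\Lambda .
\end{equation}

\emph{Step 2: blindness.} Neither $y_{T,i}$ nor $z^{i\to0}$ depends on $z_i$, so $d'$ is blind. The output $d_i$ is then a function of the line of $i$, so $d$ is blind. Neither stage changes a decision outside the pool.

If $z$ is good, then $d=D(z)$. Indeed, if $i$ is pinned, then $z$ is the only good profile on its line. If $i$ is not pinned, its line has at least two good profiles, and $d_i=d_i'(z)=D_i(z)$.

\emph{Step 3: stability of the plan.} Fix a $c$-balanced $z$ with $t\le1/2$. Constants in $O(\cdot)$ depend only on $K$ and $c$, and not on $C_1$. Since $\epsilon\ge(\log M)/M$, enlarging $C$ lets us assume that $M$ exceeds any given constant and that $C_1\epsilon\le1$.

Put $\mu=M/N$. Then $a_k,b_k\in[c\mu,\mu/c]$, and $t\le1/2$ gives $|r_k-r_l|=O(\mu)$. Change one entry of $z$. Each of $r_k,a_k,b_k$ moves by $O(1/N)$. Hence $t$ moves by $O(1/(N\mu))=O(1/M)$ and stays below $3/4$, and $\rho$ moves by $O(1/N)$.

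Since $e^{A-\Lambda}=(1-t)e^A$, the function $F_k$ moves by $O(1/N)$, uniformly on $[0,\log4]$. On that interval $F_k'\le-a_ke^{-A}\le-c\mu/4$. It follows that every $A_k$, and so every $\ell_T$, moves by $O(1/M)$. For large $M$, the quantity $\epsilon$ changes by at most a factor of $2$.

\emph{Step 4: the coarse stage.} Let $\mathcal E$ be the event that $H_T(y_T(z))\ge\max_i\ell_T(z^{i\to0})$ for all $T$. By Step 3 and \eqref{eq:levels},
\[
P(\mathcal E)\ge e^{-\Lambda-O(1/M)}\ge1-t-O(1/M).
\]
Let $i$ be a pool member in group $k$. The vector $y_{T,i}$ equals $y_T(z)^{\oplus i}$ if $h_i=1$ and $k\in T$, or if $h_i=0$ and $k\notin T$. In the other cases it equals $y_T(z)$.

Let $\zeta_i$ indicate that $H_T(y_{T,i})<\ell_T(z^{i\to0})$ for some $T$ of the first kind. On $\mathcal E$, the coarse stage overturns $i$ exactly when $\zeta_i=1$. By Lemma~\ref{lm:hash} the $\zeta_i$ are independent, and by \eqref{eq:levels}
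\[
\E\zeta_i=\begin{cases}1-e^{-A_k}+O(1/M),&h_i=1,\\ 1-e^{A_k-\Lambda}+O(1/M),&h_i=0.\end{cases}
\]
Both values are at most $t+O(1/M)\le2/3$.

Let $S_k$ be the number of acceptances in group $k$ after overturning those with $\zeta_i=1$. By \eqref{eq:plan}, $\E S_k=\rho N_k+O(1)$, and the variance of $S_k$ is at most $Mt+O(1)$. Note that $M\epsilon=\sqrt{(Mt+\log M)\log M}\ge\log M$. Bernstein's inequality gives a constant $C_0=C_0(K,c)$ with
\begin{equation}\label{eq:bern}
P(|S_k-\rho N_k|>C_0M\epsilon)\le2/M .
\end{equation}

\emph{Step 5: the fine stage.} The profile $z$ fails to be good with probability at most $KC_1\epsilon$. For $i$ in group $k$, every other profile $\tilde z$ on its line has $y_{\{k\}}(\tilde z)=y_{\{k\}}(z)^{\oplus i}$ and $\epsilon(\tilde z)\ge\epsilon/2$. Thus $i$ is pinned whenever
\[
\zeta_i':=\1\{H'_k(y_{\{k\}}(z)^{\oplus i})<C_1\epsilon/2\}=1 .
\]
The $\zeta_i'$ are independent of each other and of the $\zeta_i$, and $\E\zeta'_i\ge C_1\epsilon/4$. In each cell, the sum of the independent indicators $(1-\zeta_i)\zeta_i'$ therefore has mean at least $cC_1M\epsilon/12$.

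Take $C_1=\max(96,\,24(C_0+1))/c$. By Chernoff's inequality, each cell sum is at least $(C_0+1)M\epsilon\ge C_0M\epsilon+1$, except with probability $\exp(-cC_1M\epsilon/96)\le1/M$.

Suppose that this holds in every cell, that $\mathcal E$ occurs, that $z$ is good, and that no event in \eqref{eq:bern} occurs. Then each group has enough pinned pool members, of both decisions, to move $S_k$ to $\lfloor\rho N_k\rfloor$. So $d=D(z)$ has exact parity. The total failure probability is at most $t+KC_1\epsilon+O(1/M)$.

\emph{Step 6: changes.} By \eqref{eq:levels}, the coarse stage overturns a given pool member with probability $t(z^{i\to0})\le t+O(1/M)$. The output $d_i$ can differ from $d_i'$ only if some profile on the line of $i$ is not good. This has probability at most $2K(K+1)C_1\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cons} and Corollary~\ref{cor:opt}}
\begin{proof}[Proof of Theorem~\ref{th:cons}]
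Let $r=(r_k(h))_k$ and $\Delta_i=d_i-h_i$. For $\eta>0$, define
\[
\lambda_k^\pm(r)=\frac{e^{\pm r_k/\eta}}{\sum_le^{\pm r_l/\eta}},\qquad
W_i^\pm=\frac{\lambda^\pm_{Z_i}(r)}{N_{Z_i}},\qquad
J=\sum_i\Delta_i(W_i^+-W_i^-).
\]
Each $\lambda^\pm$ is a probability vector whose coordinates are $(2/\eta)$-Lipschitz in the supremum norm. Since its entropy is at most $\log K$, we have $\langle\lambda^+-\lambda^-,r\rangle\ge\DI(h)-2\eta\log K$. Also $J=\langle\lambda^+-\lambda^-,r(d)-r\rangle$. Hence
\begin{equation}\label{eq:soft}
\DI(d)\ge\langle\lambda^+-\lambda^-,r(d)\rangle\ge\DI(h)-2\eta\log K+J .
\end{equation}

Let $\mathcal G_i$ be generated by the seed, all features, and all attributes except $Z_i$. By blindness, $\Delta_i$ is $\mathcal G_i$-measurable. Let $n_k^i$ be the size of group $k$ without person $i$, and put
\[
\Xi_i=\max_k\Big|\frac{n_k^i+1}{N\nu_k}-1\Big|.
\]
Then $\E\,\Xi_i^2\le C/N$ and $P(\Xi_i>1/2)\le C/N^2$. If $r^{(k)}$ is the value of $r$ when $Z_i=k$, then
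\[
N\,\E[W_i^\pm\mid\mathcal G_i]=\sum_k\frac{P(Z_i=k\mid X_i)}{\nu_k}\cdot\frac{N\nu_k}{n_k^i+1}\cdot\lambda_k^\pm(r^{(k)}).
\]
On $\{\Xi_i\le1/2\}$, the product of the first two factors is bounded by $C$ and lies within $\beta+C\Xi_i$ of $1$. On the same event, the vectors $r^{(k)}$ lie within $C/N$ of one another. Since $\sum_k\lambda_k^\pm(r^{(1)})=1$, we obtain
\begin{equation}\label{eq:weight}
\big|N\,\E[W_i^\pm\mid\mathcal G_i]-1\big|\le\beta+C\Xi_i+\frac{C}{N\eta}\qquad\text{on }\{\Xi_i\le1/2\}.
\end{equation}
Off this event we use $0\le W_i^\pm\le1$. Conditioning the $i$-th term of $J$ on $\mathcal G_i$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:EJ}
|\E J|\le2\beta\gamma+C\sqrt{\gamma/N}+\frac{C\gamma}{N\eta}+\frac CN .
\end{equation}
The first claim is trivial if $\gamma=0$. Otherwise it follows from \eqref{eq:soft} and \eqref{eq:EJ} with $\eta=\sqrt{\gamma/N}$.

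When no group is empty, parity within $\kappa$ implies $\DI(d)\le2\kappa/\min_kN_k$. Always $\DI(d)\le1$. Hence $\E\,\DI(d)\le\delta+C\kappa/N$, which gives \eqref{eq:trade}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Given the profile, the rates of the nonempty groups are independent binomial averages with mean $q$. The central limit theorem and uniform integrability give
\begin{equation}\label{eq:chi}
\E\,\DI(h)^2=O(1/N),\qquad\sqrt N\,\E\,\DI(h)\to\chi .
\end{equation}
The lower bound now follows from \eqref{eq:trade} with $\beta=0$.

For the upper bound, fix a small enough $c$. The profile is $c$-balanced except with exponentially small probability. On balanced profiles, $t\le\min(\DI(h),1/2)$. Jensen's inequality gives $\E\epsilon=o(N^{-1/2})$. Apply Theorem~\ref{th:main} conditionally on the cohort.
\end{proof}

\subsection{Proof of Theorem~\ref{th:price}}
\begin{proof}
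Write $\delta=\delta_N$ and $v_i=v(X_i)$. Both bounds use a threshold $u$ of order $1/(\delta\sqrt N)$, so that $u\to0$ and $Nu\ge\sqrt N$ eventually. We use the following consequence of Chernoff's inequality. A sum of i.i.d.\ $[0,1]$-valued variables whose total mean is of order at least $Nu$ equals $(1+o(1))$ times that mean, except with probability $o(N^{-2})$.

\emph{Upper bound.} Fix $b>1$, put $u=b\chi/(2f_0\delta\sqrt N)$, and take $\pool=\{i:|v_i|\le u\}$. If $M<2$, output $h$. On an event $\mathcal A$ of probability $1-o(N^{-2})$, the following hold up to factors $1+o(1)$: group $k$ has size $N\nu_k$, each of its two cells has size $N\nu_kf_0u$, and $\sum_{i\in\pool}|v_i|=Nf_0u^2$.

On $\mathcal A$ the profile is $c$-balanced for a fixed $c$, and $t=(1+o(1))\DI(h)/(2f_0u)$. By \eqref{eq:chi},
\[
\E[t;\mathcal A]=(1+o(1))\,\delta/b,\qquad P(t>1/2,\ \mathcal A)\le4\,\E[t^2;\mathcal A]=O(\delta^2).
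\]
On $\mathcal A$ the pool size is of order $\sqrt N/\delta$, so Jensen's inequality gives $\E[\epsilon;\mathcal A]=o(\delta)$. By Theorem~\ref{th:main}, the failure probability is at most $(1+o(1))\delta/b$, which is eventually below $\delta$.

The loss off $\mathcal A$ is at most $Nu\,P(\mathcal A^c)=o(1)$. The second bound of Theorem~\ref{th:main} therefore gives
\[
L\le(1+o(1))\,Nf_0u^2\,\frac\delta b=(b+o(1))\frac{\chi^2}{4f_0\delta}.
\]
Let $b\downarrow1$.

\emph{Lower bound.} Take blind rules whose failure events $\mathcal F$ have probability at most $\delta$. After passing to a subsequence, we may assume $L=O(1/\delta)=o(N)$. For every $b>0$ we have $\gamma\le P(|v(X)|\le b)+L/(Nb)$, so $\gamma\to0$.

Use the notation of the proof of Theorem~\ref{th:cons}, with $\eta=\sqrt{(\gamma+1/\log N)/N}$. Then $\eta=o(N^{-1/2})$ and $N\eta\to\infty$, and \eqref{eq:EJ} gives $\E J=o(N^{-1/2})$. We also have $\E[\DI(d);\mathcal F^c]=O(1/N)$ and, by \eqref{eq:chi}, $\E[\DI(h);\mathcal F]=O(\sqrt{\delta/N})$. Integrating \eqref{eq:soft} over $\mathcal F^c$ yields
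\begin{equation}\label{eq:JF}
\E[J;\mathcal F]=\E J-\E[J;\mathcal F^c]\ge(\chi-o(1))/\sqrt N .
\end{equation}

Let $W_i=W_i^+$ if $h_i=0$, and $W_i=W_i^-$ if $h_i=1$. Since $\Delta_i\ge0$ in the first case and $\Delta_i\le0$ in the second, $J\le\sum_i|\Delta_i|W_i$. Put $u=\chi/(2f_0\delta\sqrt N)$. Then
\begin{equation}\label{eq:split}
J\1_{\mathcal F}\le\1_{\mathcal F}\sum_iW_i\Big(1-\frac{|v_i|}u\Big)_++\sum_iW_i|\Delta_i|\min\Big(1,\frac{|v_i|}u\Big).
\end{equation}

The first sum is a $\lambda^+$-weighted mean of the group averages of $\1\{v_i\le0\}(1-|v_i|/u)_+$, plus a $\lambda^-$-weighted mean of the corresponding averages for $v_i>0$. Each such average is at most $1$, and equals $(1+o(1))f_0u/2$ except with probability $o(N^{-2})$. The first term of \eqref{eq:split} thus has expectation at most
\[
(1+o(1))\,\delta f_0u=(1+o(1))\frac{\chi}{2\sqrt N}.
\]

For the second term, condition on $\mathcal G_i$ and apply \eqref{eq:weight} on $\{\Xi_i\le N^{-1/4}\}$. The complement of this event has probability $o(N^{-2})$. The expectation of the second term is therefore at most $(1+o(1))L/(Nu)+o(1/N)$. Comparing with \eqref{eq:JF} gives
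\[
L\ge(1-o(1))\,Nu\,\frac{\chi}{2\sqrt N}=(1-o(1))\frac{\chi^2}{4f_0\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:sure}}
\begin{proof}
If $\theta sm<2$, part 1 is clear. Part 3 is then trivial, because $sN$ is bounded in terms of $K$ and $q$. In those two parts we therefore assume $\theta sm\ge2$.

\emph{Part 1.} Step 1 of the algorithm keeps $\norm{V_j}\le\theta sm$, so $u_j\in[0,1]$. In step 2, the increments of $Y_n$ have norm at most $2$, and $\theta s\le1$. Hence $\norm{Y_n}\le\theta s(m-n)$ up to and including the stopping time $\tau\le m$. With $\sigma_k=1-\tau/m$, column $k$ of $B_j$ can thus be written as
\[
\frac{\tau s\be_k+Y_\tau}{sm}=(1-\sigma_k)\be_k+\sigma_k\mathbf y_k,\qquad\norm{\mathbf y_k}\le\theta .
\]
By multilinearity, $R_j$ is a convex combination of $2^K$ determinants. One of them equals $1$ and has weight $\prod_k(1-\sigma_k)$. The others lie in $[-\theta,\theta]$, by Hadamard's inequality. Since all columns of $B_j$ have norm at most $1$, we get
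\begin{equation}\label{eq:det}
-\theta\le R_j\le1,\qquad1-R_j\le2\sum_k\sigma_k,\qquad|w_{j,k}|\le\theta u_{j-1}.
\end{equation}

Let $I=[-q,1-q]$, which contains $[-\theta,\theta]$. By \eqref{eq:det}, the two terms of $p_i-q$ lie in $(1-u_{j-1})I$ and $u_{j-1}I$ respectively. Hence $p_i\in[0,1]$.

Among the attributes, $\alpha_i$ and $\psi_i$ use only those of people visited before $i$. The numbers $u_{j-1}$, $u_{j+1}$ and $R_{j+1}$ use only other folds. The number $w_{j,k}$ uses only fold $j-1$ and the other blocks of fold $j$. So $p_i$ does not depend on $z_i$.

Cramer's identity gives $sm\,B_jw_j=-R_jV_{j-1}$, whether or not $B_j$ is invertible. Therefore
\[
\sum_i(p_i-q)\be_{z_i}=\sum_j(1-u_{j-1})R_{j+1}V_j-\sum_j(1-u_{j+1})R_jV_{j-1}=0,
\]
where we shifted $j$ by one in the last sum and used $u_{j+2}=u_{j-1}$.

\emph{Part 2.} Fix the features. Introduce one variable for each person $i$ and each line of $i$, with initial value $p_i$. For each profile $z$ and group $k$, consider the sum of the variables belonging to the members of group $k$ at $z$. Each variable occurs in exactly $K$ of these sums.

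Call a sum active if it contains more than $K$ fractional variables. While fractional variables remain, they outnumber the active sums. So some nonzero direction, supported on the fractional variables, preserves all active sums. Move forward or backward in this direction until a variable reaches $0$ or $1$, choosing the side at random so that the expected move is zero. Repeat until all variables are integers.

The result is a blind rule with $P(d_i=1\mid x,z)=p_i$. Each sum equals $qN_k$ until it becomes inactive. After that, at most $K$ of its variables change, each by less than $1$ in total.

\emph{Part 3.} Let $b=\max_k|P(h(X)=1\mid Z=k)-q|$, so that $\norm{\E(h(X)-q)\be_Z}\le b$. The vector $V_j$ is a stopped sum of at most $N$ i.i.d.\ terms of norm at most $1$. Separating its drift from its martingale part gives $\E\norm{V_j}\le Nb+\sqrt N$. Since $m\ge N/(6K)$,
\[
\E u_j\le C(b+N^{-1/2})/s .
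\]

Before stopping, Assumption~\ref{as:steer} gives
\[
\E[\langle Y_n,Y_{n+1}-Y_n\rangle\mid\text{past}]\le-s\norm{Y_n}+s\norm{Y_n}=0 .
\]
Thus $\E\norm{Y_\tau}^2\le4m$. The stopping rule gives $\theta sm\,\sigma_k<\norm{Y_\tau}+3$, so $\E\sigma_k\le5/(\theta s\sqrt m)$. By \eqref{eq:det}, $\E(1-R_j)\le C/(s\sqrt N)$.

Let $i$ be in fold $j$. If $\alpha_i=h_i-q$, then $|p_i-h_i|\le2u_{j-1}+1-R_{j+1}$. Otherwise $\norm{V_j}>\theta sm-1\ge\theta sm/2$, and $|p_i-h_i|\le1\le2u_j$. Finally, $P(d_i\ne h_i)=\E|p_i-h_i|$, and the bound on $\gamma$ follows.
\end{proof}

\end{document}
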